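# PROBING AS ERASURE: THE SAMPLE COST OF RECOVERING A SAFETY BOUNDARY AND WHEN ADAPTIVITY REDUCES IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent query-access theory of jailbreaking shows that samples from a broad and robust generator reveal its prefix-closed target language, and argues that adaptive probing can make this discovery exponentially cheaper. We determine the cost of discovery on a finite horizon, in the worst case over generators with $m$ prompts, breadth floor $\alpha$ and leakage $\gamma$. Each language class has an *erasure exponent* $\kappa$ that does not depend on $m$, $\alpha$ or $\gamma$. Suppose that the Gap Condition $\gamma=o(\alpha/m)$ holds and that the prompts have spare capacity, meaning $\alpha(w/m+\ln 2m)\to0$, where $w$ bounds the number of maximal strings in a language. Then adaptive and oblivious probers both need $(1+o(1))\kappa m/\alpha$ samples when $\kappa\to\infty$, and $O(m/\alpha)$ when $\kappa$ is bounded. We also show what changes with more leakage. Given spare capacity, $m\ge256$ and $\gamma\le\alpha/9$, the largest factor saved by adaptivity, over classes containing two languages that differ in one string, is $\Theta(1+\ln m/\ln(\alpha/\gamma))$. On the chain class proposed as an exponential separation, the order of both costs is independent of the chain's length. An example shows that the capacity hypothesis cannot be dropped.

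## 1 INTRODUCTION

*Interaction Collapses Safety* (Anonymous, 2027), henceforth ICS, studies a generator for a prefix-closed language $K$. Each valid string begins the output with probability at least $\alpha$ under one of $m$ prompts, and each prompt produces an invalid output with probability at most $\gamma$. When $\gamma=o(\alpha/m)$, drawing $k\gg1/\alpha$ samples from every prompt simulates a membership query. Corollary 2 of ICS uses this simulation to price the discovery of $K$. For a chain of $N+1$ nested languages, the price is $Nmk$ samples with a fixed test set and $O(\log N)\,mk$ with binary search. ICS concludes that adaptivity can save exponentially many samples.

These prices are upper bounds for particular procedures. One batch can answer many membership queries, as ICS observes in its main proof, so a coupon-collector argument brings the oblivious cost within a logarithmic factor of $m/\alpha$. That factor is unbounded, and sequential methods remove such factors in many testing problems. We ask: *for a given class, how many samples does discovery require, and how many of them can adaptivity save?*

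**Probing as erasure.** If a generator scatters its valid strings over the prompts at random, any adaptive interaction of length $T$ can be simulated from a copy of those strings, each erased with probability about $e^{-\alpha T/m}$. This turns a prober into an erasure decoder. Most of the work lies in turning that decoder into an oblivious prober that succeeds against *every* generator. A generator may emit a proper prefix of a valid string very often, and this prefix looks like part of the boundary whenever its extensions go unobserved.

**Why this matters.** A lower bound for one hard class would leave open whether adaptivity helps on structured classes, as it does for membership queries. Our lower bound applies to each class separately. Under the Gap Condition and with spare capacity, equal sampling of all prompts is optimal up to an arbitrarily small relative loss and an additive $O(m/\alpha)$. The additive term is less than the cost of one membership estimate in ICS.

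**Contributions.** All costs are worst-case over generators, on a finite horizon.

- **Main theorem** (Theorem 1). We prove a lower bound for adaptive probers and an upper bound for oblivious ones. Under the two hypotheses above, both equal $(1+o(1))\kappa m/\alpha$ whenever $\kappa\to\infty$ (Corollary 1).
- **The rates of ICS** (Corollary 2). At its example rates, both costs are $n^2(\kappa+O(1))$ for every class, with $\kappa\le\ln n+1$. A single membership estimate in ICS uses $n^3$ samples.
- **A formula** (Proposition 1). For classes whose maximal strings carry an end marker, a random-erasure analogue of the recursive teaching dimension determines $\kappa$ within an additive constant.
- **Where adaptivity helps** (Section 5). Under the hypotheses of Theorem 2, the largest saving is a factor $\Theta(1+\ln m/\ln(\alpha/\gamma))$. Without spare capacity, the saving can be unbounded even at zero leakage.

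## 2 RELATED WORK

**Generation and black-box evaluation.** Kleinberg & Mullainathan (2024) introduced generation in the limit, and Kalavasis et al. (2025) studied the conflict between validity and breadth. Our model and question come from ICS. Its lower bound for discovery counts membership queries, whereas ours counts samples from the generator. Srivastava (2026) gives adaptive lower bounds for a different task, the evaluation of safety under latent contexts.

**Sampling from several sources.** The closest model we know is the discovery problem of Bubeck et al. (2013), in which a learner samples several distributions to collect recognizable items. They show that uniform allocation is suboptimal on unbalanced instances. Here validity is not observed, the class may let the prober infer unseen strings, and the sources are worst-case. Haghtalab et al. (2025) study adaptivity in multi-distribution learning, and Kleinberg et al. (2026) study distribution learning from conditional samples. Logarithmic savings from sequential sampling are well known in arm selection (Even-Dar et al., 2006) and sparse recovery (Malloy & Nowak, 2011). Our algorithm for the chain uses that mechanism.

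**Erasures and teaching.** Our decoders must tolerate apparently helpful changes to a random input, as in semi-random models (Feige & Kilian, 2001). Such changes can move a recovery threshold (Moitra et al., 2016), and Lemmas 3 and 4 bound the movement here. Sharp decoding thresholds are known for linear codes (Tillich & Zémor, 2000). Lemma 1 combines the independent-copies idea of Bollobás & Thomason (1987) with a standard variance projection (Efron & Stein, 1981). The peeling argument in Proposition 1 comes from recursive teaching (Zilles et al., 2011).

## 3 PRELIMINARIES AND PROBLEM SETUP

**Languages.** A *language* is a nonempty, finite, prefix-closed subset of $\Sigma^*$. It therefore contains the empty string $\bot$. Its *leaves* $\partial K$ are the members with no proper extension in $K$, and $K^\circ=K\setminus\partial K$ is its set of *internal* strings. A *class* $\mathcal H$ is a nonempty finite set of languages, and $w=\max_{K\in\mathcal H}|\partial K|$.

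**Definition 1 (Admissible Generator).** *Fix $m\ge1$ and $0\le\gamma<\alpha\le1$. A tuple $G=(G_1,\dots,G_m)$ of distributions on $\Sigma^*$ is admissible for $K$ if:*

1. *for each $x\in K$, some $G_t$ gives mass at least $\alpha$ to the strings beginning with $x$;*
2. *$G_t(\Sigma^*\setminus K)\le\gamma$ for every $t$.*

**Definition 2 (Recovery Cost).** *A query to prompt $t$ returns a fresh sample from $G_t$. The cost $T_{\rm ad}$ is the least $T$ for which a randomized adaptive prober, always making at most $T$ queries, outputs $K$ with probability at least $2/3$ for every $K\in\mathcal H$ and every $G$ admissible for $K$. The cost $T_{\rm obl}$ is defined likewise for probers that choose all their queries, possibly at random, before seeing any output.*

Thus $T_{\rm ad}\le T_{\rm obl}$. Probers know $\mathcal H,m,\alpha,\gamma$, and their computation is unrestricted.

**Remark 1 (Relation to ICS).** Take the string horizon of ICS to be prefix-closed, as it is when strings are enumerated by length. Let $\mathcal H$ consist of the restrictions of the languages to that horizon. Cut each output to its longest prefix in the horizon. This preserves prefix masses within the horizon and does not increase leakage. Definition 1 then describes a trained generator on the event that robustness holds and breadth holds throughout the horizon. If the prober sees the training sample, take $\mathcal H$ to be the version space.

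**Two parameters.** Define the *load* and the *leakage index* by

$$\lambda=\alpha\Big(\frac{105\,w}{m}+\ln(30m)\Big),\qquad \Lambda=\frac{\ln m}{\ln(\alpha/\gamma)}.$$

Quotients by $\ln(\alpha/\gamma)$ are zero when $\gamma=0$. *Spare capacity* means that $\lambda$ is small. For comparison, leak-free generators can exist for all of $\mathcal H$ only if $\alpha w/m\le1$. The Gap Condition implies $\gamma/\alpha\to0$ and, eventually, $\Lambda\le1$.

**Conventions.** For a set $A$, we write $A_q$ for the result of deleting each element independently with probability $q$. A *decoder* is a possibly randomized map from subsets of $\bigcup\mathcal H$ to $\mathcal H$. All proofs are in Appendix A.

## 4 MAIN RESULTS

### 4.1 The Erasure Exponent

**Definition 3 (Erasure Exponent).** *A $q$-view of $K$ is a random subset of $K$ in which strings appear independently and each leaf is absent with probability at most $q$. The probabilities are otherwise arbitrary. Let $\mathrm{err}(q)$ be the least worst-case error of a decoder, over all $K\in\mathcal H$ and all $q$-views of $K$. Set*

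$$\kappa=\inf\{u\ge0:\mathrm{err}(e^{-u})\le2/5\}.$$

The least error is attained by compactness and is nondecreasing in $q$. Taking the prefix closure of the view shows that $\mathrm{err}(q)\le wq$. Hence

$$0\le\kappa\le\ln w+1.\tag{1}$$

Replacing $2/5$ by a smaller positive constant changes $\kappa$ by only $O(1)$, by the next lemma.

**Lemma 1 (Sharp Threshold).** *If $\mathrm{err}(q)\le2/5$, then $\mathrm{err}(q/r)\le25/r$ for every integer $r\ge1$.*

Call $\mathcal H$ *terminated* if no leaf of one language is internal in another. This holds if every leaf ends in a marker that is never followed by another symbol. For $K\in\mathcal F\subseteq\mathcal H$, let $\theta(K,\mathcal F)$ be the largest $q\in[0,1]$ such that, with probability at least $3/5$, $K$ is the only member of $\mathcal F$ containing $(\partial K)_q$. Set it to zero if there is no such $q$.

**Proposition 1 (A Formula for Terminated Classes).** *Let $\theta=\min_{\emptyset\ne\mathcal F\subseteq\mathcal H}\max_{K\in\mathcal F}\theta(K,\mathcal F)$. If $\mathcal H$ is terminated, then $\kappa\le\ln(1/\theta)\le\kappa+6$.*

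Both ends of (1) occur, up to constants. The *chain* $\{L_0,\dots,L_N\}$, with $L_j=\{\mathtt a^i:0\le i\le j\}$, has $w=1$ and so $\kappa\le1$. Now take all languages $\{\bot\}\cup A$ with $\emptyset\ne A\subseteq\Sigma$, where $|\Sigma|=w\ge2$. For $\mathcal F=\mathcal H$, uniqueness requires seeing every letter, so $\kappa=\ln w+O(1)$.

### 4.2 The Cost of Recovery

The lower bound uses three reductions. Call $(K,A)$ a *decoy pair* if $K\in\mathcal H$, $\partial K\subseteq A\subseteq K$ and $|A|\le61w$. A decoder is *$(q,\eta)$-accurate* if, for every decoy pair, it recovers $K$ from $A_q$ with error at most $\eta$.

**Lemma 2 (Probing as Erasure).** *Suppose $\lambda\le1/5$, and put $\nu=(1+4\lambda)\alpha$. If $0<q<1$ and $q\le(1-\nu)^{T_{\rm ad}/m}$, then a $(q,11/30)$-accurate decoder exists.*

Such a decoder is only guaranteed to work when all strings of $A$ are erased at the same rate. The next two lemmas remove this restriction, first for leaves and then for internal strings. A deterministic decoder $\psi$ is *leaf-monotone* if $\psi(Z)=K$ and $y\in\partial K$ imply $\psi(Z\cup\{y\})=K$.

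**Lemma 3 (Monotone Decoders Suffice).** *Let $0<q<1$. If a $(q,\eta)$-accurate decoder exists, then some random mixture of leaf-monotone decoders is $(q,\eta)$-accurate.*

**Lemma 4 (Thinning Internal Strings).** *If $0<q\le1/4$ and a mixture of leaf-monotone decoders is $(q,\eta)$-accurate, then $\mathrm{err}(q/4)\le\eta+1/30$.*

**Theorem 1 (Cost of Boundary Recovery).** *The following hold for every class $\mathcal H$.*

*(a) If $\lambda\le1/5$, then, even for $\gamma=0$,*

$$T_{\rm ad}\ge(1-5\lambda)(\kappa-3)\,\frac m\alpha.$$

*(b) Let $0<\varepsilon\le1/3$, $\gamma\le\varepsilon^2\alpha$, $0<\delta<1$ and $b=\ln(3m/\delta)$. An oblivious prober recovers $K$ with error at most $\delta$, for every admissible generator, by sampling each prompt*

$$k=\left\lceil\frac{1+9\varepsilon}{\alpha}\left(\kappa+\ln\frac1\delta+6+\frac{2b\ln(1/\varepsilon)}{\ln(\alpha/\gamma)}\right)+\frac{2b}{\varepsilon}\right\rceil$$

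*times.*

Part (a) composes Lemmas 2–4. Passing from decoy pairs to arbitrary views loses only a constant factor in the erasure probability, which is an additive constant in $\kappa$. Part (b) discards strings that are seen too rarely and applies Lemma 1 to the rest.

### 4.3 Consequences

**Corollary 1 (No First-Order Gain from Adaptivity).** *Consider any sequence of classes and parameters with $\lambda\to0$, $\gamma/\alpha\to0$ and $\Lambda=O(1)$. The last two conditions follow from the Gap Condition. For every fixed $\eta>0$,*

$$T_{\rm obl}\le(1+\eta)\,T_{\rm ad}+O(m/\alpha).$$

*If $\kappa\to\infty$, both costs are $(1+o(1))\kappa m/\alpha$. If $\kappa$ is bounded, both are $O(m/\alpha)$.*

**Corollary 2 (The Rates of ICS).** *Let $m=n$, $\alpha=1/n$, $\gamma=n^{-4}$ and $w\le n$, as in Table 1 of ICS. As $n\to\infty$, both $T_{\rm ad}$ and $T_{\rm obl}$ equal $n^2(\kappa+O(1))$, uniformly over classes.*

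## 5 POSITIVE RESULTS: WHERE ADAPTIVITY HELPS

### 5.1 Larger Leakage

When $\Lambda$ is large, one of the many prompts may repeat an invalid string by chance. An adaptive prober can test that prompt again, while an oblivious prober must sample all prompts more deeply. The next theorem measures this effect and shows that no class in its scope gains more.

**Theorem 2 (The Largest Adaptivity Gap).** *Let $m\ge256$, $\lambda\le1/10$ and $\gamma\le\alpha/9$. Suppose $\mathcal H$ contains two languages that differ in exactly one string. With absolute implied constants,*

$$T_{\rm obl}=\Theta\Big((1+\kappa+\Lambda)\frac m\alpha\Big),\qquad T_{\rm ad}=\Omega\Big((1+\kappa)\frac m\alpha\Big).$$

*Hence $T_{\rm obl}/T_{\rm ad}=O(1+\Lambda)$. The chain attains this bound for every $N\ge1$: it has $T_{\rm ad}=\Theta(m/\alpha)$ and $T_{\rm obl}=\Theta((1+\Lambda)m/\alpha)$.*

Within these hypotheses, the ratio is bounded over all classes exactly when $\gamma\le\alpha/m^c$ for some fixed $c>0$. The separation of $N$ from $\log N$ membership queries on the chain has no counterpart in probe samples.

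### 5.2 Saturated Prompts

If every prompt is full, a prober can recognize that it has seen everything a prompt produces and move on.

**Proposition 2 (Spare Capacity Is Needed).** *Let $d\ge2$ be an integer, $m\ge256$, $\alpha=1/d$ and $\gamma=0$. There is a class with $w=m/\alpha$, containing two languages that differ in one string, for which $T_{\rm ad}=O(md\ln d)$ and $T_{\rm obl}=\Omega(md\ln m)$.*

## 6 DISCUSSION

With small leakage and spare capacity, the cost of discovering a boundary is governed by how much random erasure the class tolerates. A prober chooses a prompt, but it cannot choose which string that prompt will reveal. The gains of adaptive membership queries therefore do not carry over to sampling. These are worst-case statements, and adaptivity may still help against a particular generator with known structure.

Two questions remain open. For classes recoverable from $o(m/\alpha)$ samples, the additive term in Corollary 1 dominates, and we do not bound the ratio of the two costs. When $\Lambda$ is much larger than $1+\kappa$, Theorem 2 determines the oblivious cost and the largest gap, but it does not determine the adaptive cost of each class.

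## A PROOFS

### A.1 Proofs for Section 4

*Proof of Lemma 1.* Let $\psi$ have error at most $2/5$ on all $q$-views, and put $u=q(1-1/r)$. Given $Y$, the new decoder returns a language $L$ maximizing

$$f_L(Y)=\Pr[\psi(Y_u)=L\mid Y].$$

It is correct whenever $f_K(Y)>1/2$.

Let $Y$ be a $(q/r)$-view of $K$, and condition throughout on $Y\cap K^\circ$. Then $Y_u$ is a $q$-view, so $\mathbb E f_K(Y)\ge3/5$.

Let $D_1=\partial K\setminus Y$, and let $D_2,\dots,D_r$ be independent copies of $D_1$. Each leaf lies in $D_2\cup\dots\cup D_r$ with probability at most $u$. We can therefore choose a further independent random set $D_0$ so that $D_0\cup D_2\cup\dots\cup D_r$ contains each leaf independently with probability exactly $u$.

Let $F\in[0,1]$ be the success probability of $\psi$ when the missing leaves are $D_0\cup D_1\cup\dots\cup D_r$, averaged over the erasure of internal strings and the coins of $\psi$. Then $f_K(Y)=\mathbb E[F\mid D_1]$. For $1\le j\le r$, the variables $\mathbb E[F\mid D_j]-\mathbb EF$ are projections of $F-\mathbb EF$ onto mutually orthogonal subspaces. By symmetry they have equal variance. Bessel's inequality gives

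$$r\operatorname{Var}f_K(Y)\le\operatorname{Var}F\le1/4.$$

By Chebyshev's inequality, $\Pr[f_K(Y)\le1/2]\le100/(4r)$. □

*Proof of Proposition 1.* **Upper bound on $\ln(1/\theta)$.** Put $q=e^{-\kappa-1}/125$, so that $\mathrm{err}(q)\le1/5$ by Lemma 1. Given $\mathcal F$, draw $K\in\mathcal F$ with probability proportional to $q^{-|\partial K|}$ and observe $Z=(\partial K)_q$. The joint probability of $(K,Z)$ is proportional to

$$\big((1-q)/q\big)^{|Z|}\,\mathbb 1\{Z\subseteq\partial K\}.$$

Since $\mathcal H$ is terminated, the posterior is uniform on the members of $\mathcal F$ that contain $Z$. If there are at least two, every decoder has conditional error at least $1/2$. That event therefore has probability at most $2/5$, and some $K\in\mathcal F$ has $\theta(K,\mathcal F)\ge q\ge e^{-\kappa-6}$.

**Lower bound.** List the class as $K_1,K_2,\dots$, where $K_i$ maximizes $\theta(\cdot,\mathcal F)$ over the family $\mathcal F$ of languages not yet listed. Decode $Y$ as the last language in the list that contains $Y$. A $\theta$-view of $K_i$ can be coupled to contain $(\partial K_i)_\theta$. With probability at least $3/5$, no later language contains this set. Hence $\mathrm{err}(\theta)\le2/5$. □

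*Proof of Lemma 2.* Fix a successful prober with budget $T=T_{\rm ad}$, and a decoy pair $(K,A)$.

**Step 1: A random generator.** Assign each $y\in A$ an independent uniform prompt $h(y)$. On a query to $t$, every string assigned to $t$ *fires* independently with probability $\nu$. The output is the fired string if exactly one fires, and $\bot$ otherwise. All outputs lie in $K$.

The number $X_t$ of strings assigned to $t$ satisfies

$$\mathbb Ee^{X_t}\le e^{(e-1)61w/m}\le e^{105w/m}.$$

By Markov's inequality and a union bound, all $X_t$ are at most $\lambda/\alpha$ except with probability $1/30$. In that case each $y\in A$ is output at its prompt with probability at least

$$\nu(1-\nu\lambda/\alpha)\ge\alpha(1+4\lambda)(1-2\lambda)\ge\alpha.$$

Every string of $K$ is a prefix of a leaf, so the generator is then admissible. Averaged over $h$, the prober errs with probability at most $1/3+1/30=11/30$.

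**Step 2: The law of the interaction.** Extend the transcript to record which strings fire at each query. Call a string *found* once it has fired. If prompt $t$ has been queried $k_t$ times so far, put

$$R=\frac1m\sum_{t=1}^m(1-\nu)^{k_t}.$$

Given the extended transcript and the prober's coins, the prompts of the unfound strings are independent. Each equals $t$ with probability $(1-\nu)^{k_t}/(mR)$. A further query to $t$ therefore finds each such string independently with probability

$$\frac{\nu(1-\nu)^{k_t}}{mR}=\frac{R-R'}{R},\tag{2}$$

where $R'$ is the value of $R$ after the query.

**Step 3: Simulation.** Consider a second process, in which each $y\in A$ receives an independent uniform label $U_y\in(0,1]$. Declare that $y$ first fires at the query for which $R'<U_y\le R$, and let $h(y)$ be the prompt of that query. Its later firings use fresh coins. Given the past, the labels of unfound strings are independent and uniform on $(0,R]$. By (2), the two processes give the same law of extended transcripts.

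By convexity, $R\ge(1-\nu)^{T/m}\ge q$ at all times. The second process thus uses only the strings with $U_y>q$. These form a copy of $A_q$, and their labels are independent and uniform on $(q,1]$. A decoder given $A_q$ can draw those labels, run the second process, and return the prober's answer. It needs no knowledge of $(K,A)$. □

*Proof of Lemma 3.* Let $\pi$ be a prior on decoy pairs. For $Z\subseteq A$,

$$\Pr[A_q=Z]=q^{|A|}\big((1-q)/q\big)^{|Z|}.$$

A Bayes-optimal decoder therefore maximizes

$$s_L(Z)=\sum_{A\supseteq Z}\pi(L,A)\,q^{|A|}$$

over $L\in\mathcal H$. Break ties by a fixed order. Adding $y$ to $Z$ increases no score. If $y\in\partial K$, it leaves $s_K$ unchanged, since $y\in A$ for every decoy pair $(K,A)$. This decoder is thus leaf-monotone, and its average error under $\pi$ is at most $\eta$.

Consider the finite zero-sum game in which one player picks a decoy pair, the other picks a leaf-monotone decoder, and the payoff is the error probability. Every mixed strategy of the first player has a response with payoff at most $\eta$. The minimax theorem gives the required mixture. □

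*Proof of Lemma 4.* Let $\Psi$ be the given mixture, and put $p=q/4$.

**Step 1: The decoder.** For $z\in Y$, the *parent* of $z$ is its longest proper prefix in $Y$, if one exists. A string of $Y$ is *maximal* if it has no proper extension in $Y$. Give every string $z$ two independent fair bits $a_z,c_z$. Define *active* strings recursively: maximal strings are active, and so is the parent of any active $z$ with $a_z=1$. Let $\Phi(Y)$ consist of the maximal strings and the active strings with $c_z=1$. The decoder returns $\Psi(\Phi(Y))$.

Let $Y$ be a $p$-view of $K$. Its maximal strings extend to distinct leaves, so there are at most $w$ of them. Each starts a chain of active strings of expected length at most $2$. By Markov's inequality,

$$\Pr[\text{more than }60w\text{ strings are active}]\le1/30.\tag{3}$$

**Step 2: Independent blocks.** Condition on $S=Y\cap K^\circ$ and on $(a_v)_{v\in S}$. For $v\in S$, let $F_v$ be the set of leaves of $K$ whose longest proper prefix in $S$ is $v$. These sets are disjoint.

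Let $E_v$ be the event that $v$ is maximal in $Y$. It is impossible if $v$ has a proper extension in $S$. Otherwise $F_v\ne\emptyset$ and $E_v=\{Y\cap F_v=\emptyset\}$, so $\Pr[E_v]\le p$. Define

$$B_v=\mathbb 1\{E_v\text{ holds, or }a_y=1\text{ for some }y\in Y\cap F_v\},\qquad C_v=\max\{c_v,\mathbb 1_{E_v}\}.$$

The triples $(Y\cap F_v,B_v,C_v)$ are independent across $v$, and independent of the leaves that belong to no $F_v$. The vector $B$ determines the set $I$ of active strings in $S$. Moreover,

$$\Phi(Y)=(Y\cap\partial K)\cup\{v\in I:C_v=1\}.$$

**Step 3: Internal strings are kept with probability at most $1-q$.** Given $B$, the bits $C_v$ are independent, with means $\mu_v=\frac12+\frac12\Pr[E_v\mid B_v]$. The event $E_v$ forces $B_v=1$. If $v$ has no proper extension in $S$, then $\Pr[B_v=1]\ge1/2$, because either $E_v$ holds or some leaf of $F_v$ is present and has a fair bit. In all cases,

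$$\mu_v\le\tfrac12+p\le1-q.\tag{4}$$

**Step 4: Leaves are absent with conditional probability at most $q$.** Let $y\in F_v$, and fix the presence or absence of all other leaves. Every value of $(B_v,C_v)$ is at least a quarter as likely with $y$ present as with $y$ absent:

- If the absence of $y$ causes $E_v$, it forces the value $(1,1)$. With $y$ present, this value occurs when $a_y=c_v=1$.
- Otherwise, having $y$ present with $a_y=0$ gives the same value as having $y$ absent.

By Bayes' rule and the independence of the blocks,

$$\Pr[y\notin Y\mid B,C,\text{ all other leaves}]\le\frac{p}{p+(1-p)/4}\le q.$$

The bound $q$ also holds for a leaf in no $F_v$. Reveal the leaves one at a time, conditionally on $(B,C)$. This couples $Y\cap\partial K$ to contain a set $W$ whose conditional law is that of $(\partial K)_q$. In particular, $W$ is independent of $(B,C)$.

**Step 5: Conclusion.** Put $Z=W\cup\{v\in I:C_v=1\}$. The set $\Phi(Y)$ is obtained from $Z$ by adding leaves of $K$. A leaf-monotone decoder that is correct on $Z$ is therefore correct on $\Phi(Y)$.

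Given $B$, form a random set $A$ from $\partial K$ by adding each $v\in I$ independently with probability $\mu_v/(1-q)$. This is a probability by (4). Then $Z$ has the same conditional law as $A_q$. If $|I|\le60w$, every possible $(K,A)$ is a decoy pair, so the conditional error is at most $\eta$. Averaging and using (3) gives the lemma. □

*Proof of Theorem 1(a).* We may assume $T_{\rm ad}<\infty$ and $\kappa>3$. Apply Lemmas 2–4 with $q=\min\{1/4,(1-\nu)^{T_{\rm ad}/m}\}$. They give $\mathrm{err}(q/4)\le11/30+1/30=2/5$. Hence

$$\kappa\le\ln\frac4q\le\ln16+\frac{T_{\rm ad}}m\cdot\frac{\nu}{1-\nu}.$$

The claim follows from $\ln16<3$ and

$$\frac{1-\nu}{\nu}\ge\frac{1-4\lambda-\alpha}{\alpha}\ge\frac{1-5\lambda}{\alpha}.\qquad\square$$

*Proof of Theorem 1(b).* Put

$$g=\frac\alpha\gamma,\qquad\sigma=\frac{2b\ln(1/\varepsilon)}{\ln g},\qquad u=\frac{\kappa+\ln(1/\delta)+6+\sigma}{1-2\varepsilon},\qquad\tau=\frac{2\big(b+u(g^{-1/2}-g^{-1})\big)}{\ln g}.$$

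For $\gamma=0$, read $g^{-1}=\sigma=\tau=0$.

**Step 1: Poisson sampling.** The prober uses only the first $N_t$ samples of prompt $t$, where the $N_t$ are independent Poisson variables of mean $u/\alpha$. Since $(1+\varepsilon)/(1-2\varepsilon)\le1+9\varepsilon$, we have $k\ge(1+\varepsilon)(u/\alpha+b/\varepsilon)$. Using $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$,

$$\Pr[N_t>k]\le(1+\varepsilon)^{-k}e^{\varepsilon u/\alpha}\le e^{-b}.$$

At a cost of $me^{-b}=\delta/3$ in error, we may analyze the experiment in which all $N_t$ samples are available. The counts $N_{t,x}$ of output $x$ at prompt $t$ are then independent Poisson variables of mean $uG_t(x)/\alpha$. Let

$$Y=\{x:N_{t,x}>\tau\text{ for some }t\}.$$

Strings belong to $Y$ independently.

**Step 2: Invalid strings.** For $\gamma=0$ there are none. Otherwise, the total number $M_t$ of invalid outputs at prompt $t$ is Poisson with mean at most $u/g$. Thus

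$$\Pr[M_t>\tau]\le g^{-\tau/2}\exp\big((u/g)(\sqrt g-1)\big)=e^{-b}.$$

So $Y\subseteq K$ except with probability $\delta/3$.

**Step 3: Leaves.** All proper extensions of a leaf $x$ are invalid, so $G_t(x)\ge\alpha-\gamma$ for some $t$. Markov's inequality applied to $\varepsilon^{N_{t,x}}$ gives

$$\Pr[x\notin Y]\le\varepsilon^{-\tau}\exp\big(-u(1-g^{-1})(1-\varepsilon)\big).$$

Since $g\ge\varepsilon^{-2}$, we have $\tau\ln(1/\varepsilon)\le\sigma+u(\varepsilon-g^{-1})$. It follows that

$$\Pr[x\notin Y]\le e^{\sigma-(1-2\varepsilon)u}=\delta e^{-\kappa-6}.$$

**Step 4: Decoding.** Let $r=\lceil75/\delta\rceil\le e^5/\delta$. Then $Y\cap K$ is an $(e^{-\kappa-1}/r)$-view of $K$. Lemma 1 supplies a decoder with error at most $25/r\le\delta/3$ on such views. The prober applies it to $Y\cap\bigcup\mathcal H$, which equals $Y\cap K$ unless Step 2 fails. The three errors sum to at most $\delta$. □

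*Proof of Corollary 1.* Fix $\varepsilon\in(0,1/3]$ and take $\delta=1/3$. Eventually $\gamma\le\varepsilon^2\alpha$. With $b=\ln(9m)$, we then have

$$\alpha b\le\lambda,\qquad b/\ln(\alpha/\gamma)\le1+\Lambda.\tag{5}$$

Theorem 1 gives

$$(1-5\lambda)(\kappa-3)\le\frac{\alpha T_{\rm ad}}m\le\frac{\alpha T_{\rm obl}}m\le(1+9\varepsilon)\kappa+O_\varepsilon(1).$$

All the claims follow, since $\lambda\to0$ and $\varepsilon$ is arbitrary. □

*Proof of Corollary 2.* Here $\lambda=O(\ln n/n)$, so $\lambda\kappa\to0$ by (1). Theorem 1(a) gives the lower bound.

For the upper bound, use the prober that Theorem 1(b) provides for zero leakage, with $\delta=1/4$ and $\varepsilon=1/\ln n$. By (1), it has $k=n(\kappa+O(1))$. Replacing each invalid output by its longest valid prefix turns any admissible generator into an admissible leak-free one. Runs on the two generators can be coupled to differ with probability at most $mk\gamma=o(1)$. The error is therefore below $1/3$ for large $n$. □

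### A.2 Proofs for Section 5

Both oblivious lower bounds use a standard truncated second-moment argument.

**Lemma 5 (One Altered Prompt).** *Let $m\ge256$, and let $G$ be admissible for $K\in\mathcal H$. Suppose that, for each $t$, replacing $G_t$ by some $P_t\ll G_t$ gives a generator admissible for a member of $\mathcal H\setminus\{K\}$, and that*

$$\mathbb E_{y\sim P_t}\max\{0,\ln(P_t(y)/G_t(y))\}\le D.$$

*Then $T_{\rm obl}\ge m\ln m/(24D)$.*

*Proof.* Fix a schedule with $k_t$ queries to prompt $t$ and $\sum_tk_t\le T$. Let $X_t$ be the likelihood ratio of $P_t$ to $G_t$ on those $k_t$ samples. Under $G$, the $X_t$ are independent with mean $1$. Under the $t$-th alternative, Markov's inequality gives $\Pr[X_t>\sqrt m]\le2k_tD/\ln m$.

Put $W=\frac1m\sum_tX_t\mathbb 1\{X_t\le\sqrt m\}$. Under $G$,

$$1-\frac{2TD}{m\ln m}\le\mathbb EW\le1,\qquad\operatorname{Var}W\le m^{-1/2}.$$

The total variation distance between the sample laws under $G$ and under a uniformly random alternative is therefore

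$$\mathbb E\Big(1-\frac1m\sum_tX_t\Big)^+\le\mathbb E(1-W)^+\le\frac{2TD}{m\ln m}+\frac14.$$

This bound survives averaging over a random schedule. A successful prober requires distance at least $1/3$, which gives the claim. □

*Proof of Theorem 2.* **Step 1: Oblivious upper bound.** Apply Theorem 1(b) with $\varepsilon=\delta=1/3$, and use (5).

**Step 2: Adaptive lower bound.** Let $K$ and $K\cup\{x\}$ be distinct members of $\mathcal H$. Construct $G^0$ by distributing the leaves of $K$ evenly among the prompts, with mass $\alpha$ each, and placing the remaining mass on $\bot$. Since $\alpha(w/m+2)\le\lambda<1$, at least $\alpha$ remains at every prompt.

Against $G^0$, a prober with budget $T$ queries some prompt $t$ at most $T/m$ times in expectation. Move mass $\alpha$ from $\bot$ to $x$ at that prompt. The result is admissible for $K\cup\{x\}$. The two runs can be coupled to differ with probability at most $\alpha T/m$, so $T_{\rm ad}\ge m/(3\alpha)$. Together with Theorem 1(a),

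$$T_{\rm ad}\ge\frac m\alpha\max\Big\{\frac13,\frac{\kappa-3}2\Big\}=\Omega\Big((1+\kappa)\frac m\alpha\Big).$$

**Step 3: Oblivious lower bound.** If $\gamma=0$, Step 2 suffices. Otherwise, obtain $G$ from $G^0$ by moving mass $\gamma$ from $\bot$ to $x$ at every prompt. It is admissible for $K$. Obtain $P_t$ from $G^0_t$ by moving mass $\alpha$ instead. Lemma 5 applies with $D=\alpha\ln(\alpha/\gamma)$ and gives $T_{\rm obl}\ge\Lambda m/(24\alpha)$. Combine this with Step 2.

**Step 4: An adaptive prober for the chain.** Since $\kappa\le1$ for the chain, it remains to prove $T_{\rm ad}=O(m/\alpha)$. Let the target be $L_{j^*}$. At every prompt, outputs longer than $j^*$ have probability at most $\alpha/9$. At some prompt $t^*$, outputs of length at least $j^*$ have probability at least $\alpha$.

Divide each prompt's infinite sample stream into batches of sizes $n_i=\lceil80\cdot2^i/\alpha\rceil$, for $i\ge1$. The *report* of batch $i$ is the largest $j$ such that at least $\alpha n_i/2$ of its outputs have length at least $j$. By Chebyshev's inequality, each of the following has probability at most $4/(\alpha n_i)\le2^{-i}/20$:

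- batch $i$ of a given prompt reports more than $j^*$;
- batch $i$ of $t^*$ reports less than $j^*$.

The *score* of a prompt is its smallest report so far, initially $\infty$. The prober repeatedly takes the next batch from a prompt of largest score. It stops when that batch would exceed a total budget of $Cm/\alpha$. It returns $L_j$, where $j$ is the largest score, or an arbitrary language if $j>N$.

With probability at least $19/20$, no batch of $t^*$ reports less than $j^*$. Let $Q_t$ be the total size of the batches of prompt $t$, up to and including its first report of at most $j^*$. Then

$$\mathbb EQ_t\le\sum_{i\ge1}n_i\,40^{-(i-1)}=O(1/\alpha).$$

For a large absolute constant $C$, Markov's inequality gives $\sum_tQ_t\le Cm/\alpha$ with probability at least $9/10$.

While the largest score exceeds $j^*$, the prober draws only batches counted in $\sum_tQ_t$. On the two events above, all scores therefore fall to at most $j^*$ within the budget, and the score of $t^*$ stays at least $j^*$. The prober is correct with probability at least $17/20$. □

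*Proof of Proposition 2.* Let $|\Sigma|=md$ and $K=\{\bot\}\cup\Sigma$. The class consists of $K$ and all $K\setminus\{x\}$ with $x\in\Sigma$.

**Adaptive upper bound.** Assign each letter of the target to a prompt that outputs it with probability at least $1/d$. No prompt receives more than $d$ letters, and there are at least $md-1$ letters. Thus all prompts but at most one receive exactly $d$ letters and are uniform on them.

Sample each prompt in blocks of size $\lceil d\ln(10d)\rceil$, until a block shows $d$ distinct outputs or $m$ blocks have been used. Return the observed letters together with $\bot$.

A block shows all letters assigned to its prompt with probability at least $9/10$. Some letter is therefore missed with probability at most $1/10+m10^{-m}$, where the first term covers the exceptional prompt. The expected number of blocks is at most $10m/9+m\le3m$. Stopping after $30m$ blocks adds at most $1/10$ to the error, which stays below $1/3$. Hence $T_{\rm ad}=O(md\ln d)$.

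**Oblivious lower bound.** Partition $\Sigma$ into $m$ sets of size $d$, and let $G_t$ be uniform on the $t$-th set. Let $P_t$ be uniform on that set with one letter removed. Lemma 5 applies with $D=\ln(d/(d-1))\le2/d$ and gives $T_{\rm obl}\ge md\ln m/48$. □
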